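\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dom}{dom}

\newtheorem{assu}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\theoremstyle{definition}
\newtheorem{rema}{Remark}

\title{Two-Stage Distributionally Robust Optimization over 2-Wasserstein Balls Is Sample Average Approximation on Shifted Data Exactly When the Dual Region Is Inscribed in a Sphere}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks when two-stage distributionally robust optimization over a 2-Wasserstein ball amounts to sample average approximation (SAA) on altered data. For right-hand side uncertainty with unrestricted or nonnegative support and the Euclidean norm, this happens exactly when the extreme points of the second-stage dual region lie on a sphere. The robust problem is then SAA with every sample shifted by a common multiple of the center. Otherwise some robust decisions are not SAA decisions for any shift, and the thinnest spherical shell containing those points gives the exact distance from the penalized problem to the nearest stochastic program. Unit-cost covering recourse satisfies the condition exactly when its matrix is perfect, and we classify the uncapacitated networks that satisfy it. We also extend a recent characterization of the quantile loss to all dimensions. On box supports, 1- and 2-Wasserstein balls reduce to SAA for exactly the same second-stage problems.
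\end{abstract}

\section{Introduction}
Two-stage distributionally robust optimization (TSDRO) is generally harder to solve than sample average approximation (SAA), so it matters whether it produces decisions that SAA cannot. For right-hand side uncertainty supported on $\R^k$ or $\R^k_+$, Byeon \cite{byeon} showed that a 1-Wasserstein ball returns the SAA decision at every radius. A 2-Wasserstein ball does change the order in the newsvendor example of that paper. That order, however, is what SAA returns after a constant is subtracted from the observed demand. We determine all second-stage problems for which a 2-Wasserstein ball acts in this way.

\subsection{Problem statement}
We work with the model of \cite{byeon}:
\begin{equation}\label{prob}
\min_{x\in\mathcal X}\ c^\top x+\sup_{\mathbb P\in\mathcal P^r_{N,\epsilon}}\E_{\mathbb P}[h(Tx+\tilde\xi)],
\qquad
h(u):=\inf_{y\in\mathcal K_y}\{q^\top y: Wy\ge u\}.
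\end{equation}
Here $\mathcal X$ is a mixed-integer conic-linear set and $\mathcal K_y$ is a proper cone. The ball $\mathcal P^r_{N,\epsilon}$ contains the distributions on $\Xi\subseteq\R^k$ within $r$-Wasserstein distance $\epsilon$ of the empirical distribution of a sample $\zeta^1,\dots,\zeta^N\in\Xi$. Transport is measured in an $l_p$-norm $\|\cdot\|$. We write $x^r_N(\epsilon)$ for an optimal decision and $x^{\texttt{SAA}}_N$ for one at $\epsilon=0$.

The \emph{recourse} $(q,W,\mathcal K_y)$ is held fixed, while the sample and the \emph{first stage} $(c,T,\mathcal X)$ vary. Two first stages have a special role. A \emph{menu} has $\mathcal X=\{x\in\mathbb Z^m_+:\one^\top x=1\}$, so that one column of $T$ is selected at a stated cost. The \emph{capacity problem} has $\mathcal X=\R^k$ and $T=-I$, and we denote its optimal value by $J(\epsilon)$.

\subsection{Motivating example}
A day has $k\ge3$ periods arranged in a cycle. Regular staffing in period $j$ can be adjusted freely at unit cost $c_j>0$, where $c_j+c_{j+1}<1$. Once demand is known, shortages are covered by on-call workers, each of whom costs one and serves two consecutive periods. Let $\Xi=\R^k_+$ and $p=2$. If $k$ is even, our results give
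\[
x^2_N(\epsilon)=x^{\texttt{SAA}}_N+\frac{\epsilon}{2\sqrt{\one^\top c}}\,\one
\]
for every sample and radius. The ball adds a safety stock that ignores the data, and the optimal cost grows linearly in $\epsilon$. If $k$ is odd, this linearity fails for some samples. With the same recourse, there are then menus whose robust decision is not an SAA decision for any safety stock. The cause is the dual vertex $\frac12\one$, which exists only for odd $k$ and lies off the sphere through the 0--1 vertices.

\subsection{Related Literature}
The reduction of the 1-Wasserstein model to SAA appears in \cite{esfahani,hanasusanto,bfk} for $\Xi=\R^k$ and in \cite{byeon} for $\Xi=\R^k_+$. For $r=2$ and linear recourse, \cite{hanasusanto} gives an exact copositive reformulation. Shift formulas are known for the scalar newsvendor \cite{lee,byeon}. The closest work is that of Zhang, Mao and Wang \cite{zhang}. They derive the shift for quantile regression and show that, among convex losses of \emph{one} variable, only the quantile loss has a location-optimized robust value equal to the nominal value plus a fixed multiple of $\epsilon$. Regularization identities for losses of a scalar linear predictor are studied in \cite{wu}, and a straight-line approximation of the 1-Wasserstein solution path in \cite{meng}. Inscribed polytopes are a classical subject \cite{padrol}, and inscribed permutahedra and nestohedra are classified in \cite{manecke}. We know of no earlier link between them and TSDRO.

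\subsection{Contributions}
We show that three different senses of ``SAA on altered data'' are all equivalent to the dual region being inscribed in a sphere (Proposition \ref{p:equiv}). Sufficiency is short: it combines a dual formula of \cite{byeon} with the standard fact that the squared norm is affine on a sphere. Most of the work lies in the converses and in deciding which recourse problems qualify. We find the exact error of the best alteration when the condition fails (Proposition \ref{p:dist}) and extend the characterization of \cite{zhang} to convex losses on $\R^k$ (Proposition \ref{p:convex}). We then classify covering and network recourse (Propositions \ref{p:cover} and \ref{p:net}) and compare the orders $r=1$ and $r=2$ on boxes (Proposition \ref{p:box}).

\subsection{Notation}
We write $[n]=\{1,\dots,n\}$, $\|\cdot\|_*$ for the dual norm, $h^*$ for the convex conjugate, and $\bar\zeta$ for the sample mean. For $S\subseteq[k]$, $\one_S$ is its incidence vector and $z(S)=\sum_{j\in S}z_j$. The oscillation of a function on $\R^k$ is $\osc f=\sup f-\inf f$. A vector $w$ \emph{exposes} a point $v$ of a convex set if $v$ is the only maximizer of $\pi\mapsto\pi^\top w$ on that set.

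\section{Preliminaries and assumptions}
Let $\Pi=\{\pi\ge0: q-W^\top\pi\in\mathcal K_y^*\}$ be the dual region of the second stage, where $\mathcal K_y^*$ is the dual cone. We keep the assumptions of \cite{byeon}.
\begin{assu}\label{a:1}
The second stage is feasible for every $u\in\R^k$, $\inte\Pi\ne\emptyset$, and $\Xi$ is a nonempty closed convex set.
\end{assu}
Then $\Pi$ is compact and $h(u)=\max_{\pi\in\Pi}\pi^\top u$, which is Lipschitz with constant $L=\max_{\pi\in\Pi}\|\pi\|_*$. Let $\V$ be the set of extreme points of $\Pi$. The exposed points are dense in $\V$, and they are exactly the gradients of $h$ \cite[Theorem 18.6, Corollary 25.1.3]{rock}.

Throughout, $\Q$ denotes a distribution on $\R^k$ with a finite mean. Define
\begin{align*}
H(u)&=\frac1N\sum_{i\in[N]}h(u+\zeta^i), &
F_\epsilon(u)&=\sup_{\mathbb P\in\mathcal P^r_{N,\epsilon}}\E_{\mathbb P}[h(u+\tilde\xi)],\\
H_\Q(u)&=\E_\Q[h(u+\tilde\xi)], &
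G_\lambda(u)&=\frac1N\sum_{i\in[N]}\sup_{\xi\in\Xi}\{h(u+\xi)-\lambda\|\xi-\zeta^i\|^r\}.
\end{align*}
The robust cost $F_\epsilon$ and the penalized cost $G_\lambda$ are related by a known duality, which holds for any finite convex $h$ if the value $+\infty$ is allowed.
\begin{prop}[\cite{blanchet,gao}]\label{p:dual}
For $\epsilon>0$, $F_\epsilon(u)=\min_{\lambda\ge0}\{\epsilon^r\lambda+G_\lambda(u)\}$.
\end{prop}
Exchanging two suprema, as in \cite[Appendix C]{byeon}, gives
\begin{equation}\label{eq:G}
G_\lambda(u)=\frac1N\sum_{i\in[N]}\sup_{\pi\in\Pi}\{\pi^\top(u+\zeta^i)+\psi_i(\pi)\},
\qquad
\psi_i(\pi):=\sup_{\xi\in\Xi}\{\pi^\top(\xi-\zeta^i)-\lambda\|\xi-\zeta^i\|^r\}.
\end{equation}
Since $\psi_i$ is convex, $\Pi$ may be replaced by $\V$ in \eqref{eq:G}.

\section{$\Xi=\R^k$ or $\Xi=\R^k_+$}\label{sec:unb}
The case $r=1$ is settled in \cite{byeon}. Except in Section \ref{sec:r}, we take $r=p=2$. For both supports we then have $G_0=\infty$ and $\psi_i(\pi)=\|\pi\|^2/(4\lambda)$ for $\lambda>0$, because the unconstrained maximizer $\zeta^i+\pi/(2\lambda)$ lies in $\Xi$.

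\subsection{$r=2$}
We call $\Pi$ \emph{inscribed} if $\V$ lies on a sphere. With $a$ denoting the center, this means that for some $\beta\in\R$,
\begin{equation}\label{eq:sphere}
\|v\|^2=2a^\top v+\beta\qquad\text{for all }v\in\V.
\end{equation}
Simplices, boxes, 0--1 polytopes, and products of inscribed sets are inscribed. The next two propositions are proved in Appendix \ref{app:shift}.

\begin{prop}\label{p:shift}
Suppose that \eqref{eq:sphere} holds and $\epsilon>0$. Then \eqref{prob} has the same optimal value and optimal decisions as
\begin{equation}\label{eq:shift}
\min_{x\in\mathcal X,\ t>0}\ c^\top x+\frac1N\sum_{i\in[N]}h(Tx+\zeta^i+ta)+\frac{\beta t}{2}+\frac{\epsilon^2}{2t}.
\end{equation}
For the capacity problem with $c\in\inte\Pi$, put $\kappa=\sqrt{2a^\top c+\beta}$. Then
\begin{equation}\label{eq:ray}
x^2_N(\epsilon)=x^{\texttt{SAA}}_N+\frac{\epsilon}{\kappa}\,a,\qquad J(\epsilon)=J(0)+\kappa\epsilon,
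\end{equation}
where the first identity is one between solution sets.
\end{prop}

\begin{rema}
Problem \eqref{eq:shift} is the extensive form of SAA with one additional three-dimensional second-order cone, however many extreme points $\Pi$ has. Any $k+1$ affinely independent extreme points determine $a$ and $\beta$. If $a=0$, as for the triangle with vertices $(5,0)$, $(3,4)$ and $(0,5)$, the 2-Wasserstein decision is the SAA decision at every radius, just as for $r=1$. In \eqref{eq:ray} the correction does not depend on the sample, so it changes the bias of the SAA decision but not its sampling variability. For the newsvendor with price $\mathtt p$ and cost $\mathtt c$, we have $\Pi=[0,\mathtt p]$, and the negative of the order is a capacity of cost $\mathtt p-\mathtt c$. Thus \eqref{eq:ray} gives the correction $\frac\epsilon2\sqrt{\mathtt p/(\mathtt p-\mathtt c)}$ of \cite[Proposition 5]{byeon}.
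\end{rema}

When $\Pi$ is not inscribed, one could move the samples separately, reweight them, or add noise. Each of these replaces the empirical distribution by some $\Q$. A decision that minimizes $c^\top x+H_\Q(Tx)$ is suboptimal for $c^\top x+G_\lambda(Tx)$ by at most $\osc(G_\lambda-H_\Q)$. Two-item menus in which item $u$ costs $-H_\Q(u)$ show that this bound is tight. Its least value is determined by
\[
\omega(\Pi):=\min_{a\in\R^k}\Big\{\sup_{v\in\V}\|v-a\|^2-\inf_{v\in\V}\|v-a\|^2\Big\},
\]
the smallest difference of squared radii of a spherical shell containing $\V$.

\begin{prop}\label{p:dist}
For every sample and every $\lambda>0$,
\[
\min_{\Q}\ \osc(G_\lambda-H_\Q)=\frac{\omega(\Pi)}{4\lambda}.
\]
The minimum is attained by shifting every sample point by $a/(2\lambda)$, where $a$ attains $\omega(\Pi)$.
\end{prop}

Thus no alteration chosen without knowledge of the first stage improves on a common shift. The next proposition shows that the sphere is still needed when the shift may depend on all problem data. Its proof is in Appendix \ref{app:equiv}.

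\begin{prop}\label{p:equiv}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\Pi$ is inscribed.
\item[(ii)] For every menu, sample and $\epsilon>0$, there is $d\in\R^k$ such that \eqref{prob} and SAA on $\zeta^1+d,\dots,\zeta^N+d$ share an optimal decision.
\item[(iii)] For some sample, some $\lambda>0$ and some $\Q$, the function $G_\lambda-H_\Q$ is constant.
\item[(iv)] For some $c\in\inte\Pi$, the value $J$ of the capacity problem is affine on $[0,\infty)$ for every sample.
\end{enumerate}
\end{prop}

\begin{rema}
Condition (ii) lets the alteration depend on the first stage, and (iii) lets it be an arbitrary distribution. Allowing both would make the question vacuous. Indeed, $F_\epsilon(u)\le F_\epsilon(u')+h(u-u')$, so every solution $x^*$ of \eqref{prob} is an SAA solution for the single scenario $-Tx^*$.
\end{rema}

\subsection{$1<r<\infty$}\label{sec:r}
The equivalence of (i) and (iv) extends to every order and $l_p$-norm. It also extends to losses that are not positively homogeneous, such as recourse costs with additional deterministic constraints. The proof is in Appendix \ref{app:convex}.

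\begin{prop}\label{p:convex}
Let $\Xi=\R^k$, $1<r<\infty$ and $s=r/(r-1)$. Let $h:\R^k\to\R$ be any convex function, and let $c\in\inte\dom h^*$. Then $J$ is finite and affine on $[0,\infty)$ for every sample if and only if there are $g\in\R^k$ and $\beta\in\R$ such that
\begin{equation}\label{eq:grad}
\|\nabla h(w)\|_*^s=g^\top\nabla h(w)+\beta\qquad\text{wherever $h$ is differentiable.}
\end{equation}
In that case $J(\epsilon)=J(0)+\kappa\epsilon$ and $x^r_N(\epsilon)=x^{\texttt{SAA}}_N+\epsilon\kappa^{1-s}g/s$, where $\kappa=(g^\top c+\beta)^{1/s}$.
\end{prop}

\begin{rema}
A line meets the graph of $|\cdot|^s$ at most twice, so for $k=1$ condition \eqref{eq:grad} says that $h$ has two slopes. With $c=0$, this gives the characterization of the quantile loss in \cite[Theorem 2]{zhang}. For $k\ge2$, the condition admits losses that are neither separable nor polyhedral.
\end{rema}

\subsection{Example: covering recourse}
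The recourse is of \emph{covering} type if $\mathcal K_y$ is a nonnegative orthant and $W\ge0$. Let $\ell_j=\max_{\pi\in\Pi}\pi_j$, the cost of covering one unit of requirement $j$ alone. The two propositions below are proved in Appendix \ref{app:cover}.

\begin{prop}\label{p:cover}
Consider covering recourse.
\begin{enumerate}
\item[(i)] $\Pi$ is inscribed if and only if $\V\subseteq\prod_{j\in[k]}\{0,\ell_j\}$. In that case $a=\ell/2$ and $\beta=0$.
\item[(ii)] If $W$ is a 0--1 matrix and $q=\one$, then $\Pi$ is inscribed if and only if $W^\top$ is perfect, that is, the maximal columns of $W$ are the incidence vectors of the maximal cliques of a perfect graph.
\item[(iii)] For 0--1 matrices $W$ and positive integer vectors $q$, deciding whether $\Pi$ is inscribed is coNP-complete.
\end{enumerate}
\end{prop}

Part (ii) explains the motivating example. For odd cycles a safety stock is no longer exact, but it remains a good approximation. Put
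\[
S_\epsilon(u)=\inf_{t>0}\Big\{H\big(u+\tfrac t2\one\big)+\frac{\epsilon^2}{2t}\Big\}.
\]
\begin{prop}\label{p:edge}
Let $q=\one$ and let $W$ be a 0--1 matrix with at most two ones per column. Then $F_\epsilon\le S_\epsilon\le F_{\sqrt2\epsilon}$ for every sample and $\epsilon>0$. Assuming the Unique Games Conjecture, for each fixed $\theta\in[1,\sqrt2)$ it is NP-hard on this class to compute a number in $[F_\epsilon(u),F_{\theta\epsilon}(u)]$.
\end{prop}

\subsection{Example: network recourse}
Now let $u_j$ be the net demand at node $j$ of a directed graph on $[k]$. Goods can be bought at $j$ for $\ell_j$ per unit, shipped along an uncapacitated arc $(i,j)$ for $q_{ij}\ge0$ per unit, and discarded at no cost. Then
\begin{equation}\label{eq:net}
\Pi=\{\pi: 0\le\pi\le\ell,\ \ \pi_j-\pi_i\le q_{ij}\text{ for each arc }(i,j)\}.
\end{equation}
This set is closed under componentwise maxima and minima. After lowering each $\ell_j$ to $\max_{\pi\in\Pi}\pi_j$, we may therefore assume $\ell\in\Pi$. We then delete arcs with redundant constraints, one at a time, and call the resulting network \emph{reduced}. An arc is \emph{free} if its cost is zero. The following classification is proved in Appendix \ref{app:net}.

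\begin{prop}\label{p:net}
The dual region of a reduced network is inscribed if and only if, in each connected component, $\ell$ is constant and one of the following holds:
\begin{enumerate}
\item[(i)] all arcs are free;
\item[(ii)] the component has two nodes, joined by a free arc and a reverse arc of positive cost.
\end{enumerate}
\end{prop}

\begin{rema}
Case (i) describes free substitution with a common shortage cost, where the ball only adds a safety stock. In contrast, one nonredundant arc of positive cost in a component with three or more nodes makes every condition of Proposition \ref{p:equiv} fail. Geometrically, every full-dimensional polytope defined by bounds and difference constraints is a translate of a set \eqref{eq:net}. Such a polytope is therefore inscribed exactly when it is a translated product of dilated order polytopes and the isosceles trapezoids arising in (ii).
\end{rema}

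\section{Discussion on general $\Xi$}
On a bounded support the 1-Wasserstein decision can also depend on $\epsilon$, so our question applies to both orders. We answer it for a bounded box $\Xi=[\underline\xi,\overline\xi]$ with nonempty interior and $p=r$, the pairing used in the experiments of \cite{byeon}. The proof is in Appendix \ref{app:box}.

\begin{prop}\label{p:box}
Let $\Xi$ be such a box and let $p=r\in[1,\infty)$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every sample and $\lambda>0$, there is $\Q$ such that $G_\lambda-H_\Q$ is constant.
\item[(ii)] For each $j\in[k]$, every function of $\pi_j$ alone agrees on $\V$ with an affine function of $\pi$.
\end{enumerate}
When they hold, $\Q$ can be taken to be the empirical distribution of $N$ moved sample points.
\end{prop}

Condition (ii) does not involve $r$. Hence the orders $r=1$ and $r=2$ reduce to SAA for the same recourse problems, in contrast to Section \ref{sec:unb}. Applying (ii) to the functions $\pi_j^2$ shows that $\Pi$ must be inscribed. The converse holds for covering recourse by Proposition \ref{p:cover}(i), but fails for the trapezoids of Proposition \ref{p:net}(ii).

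The two orders differ in how they move the data. For inscribed covering recourse, put $\rho=\overline\xi_j-\zeta^i_j$. By \eqref{eq:psi} below, the entry $\zeta^i_j$ is increased by
\[
\rho\Big(1-\frac{\lambda}{\ell_j}\Big)_+\quad\text{for }r=1,
\qquad\qquad
\begin{cases}\ell_j/(4\lambda)&\text{if }\ell_j\le2\lambda\rho,\\ \rho-\lambda\rho^2/\ell_j&\text{otherwise,}\end{cases}
\quad\text{for }r=2.
\]
The first rule closes a fixed fraction of the gap to the worst case. The second adds a fixed safety stock until the boundary interferes.

\begin{rema}
Section 4 of \cite{byeon} argues that whenever the 1-Wasserstein decision differs from both the SAA and the robust optimization decisions, so does the 2-Wasserstein decision at the same radius. This can fail. Let $\Xi=[0,1]$, $N=1$, $\zeta^1=0$ and $h(u)=u_+$. Offer capacities $b=\frac12,\frac34,1$ at costs $0$, $0.09$ and $0.2125$. For these $b$ we have $(\xi-b)_+\le(1-b)\xi^2\le(1-b)\xi$ on $\Xi$, with equality at both endpoints. The worst-case expected shortage is therefore $(1-b)\min\{\epsilon^r,1\}$ for $r=1,2$. SAA selects $\frac12$ and robust optimization selects $1$. The middle capacity is optimal exactly for $\epsilon\in[0.36,0.49]$ when $r=1$, and for $\epsilon\in[0.6,0.7]$ when $r=2$. The second interval is disjoint from the first and shorter.
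\end{rema}

\appendix

\section{Proof of Propositions \ref{p:shift} and \ref{p:dist}}\label{app:shift}
\begin{lemm}\label{l:limit}
Let $w$ expose $v\in\Pi$ and let $f$ be continuous on $\Pi$. Then
\[
\max_{\pi\in\Pi}\{M\pi^\top w+f(\pi)\}-Mh(w)\to f(v)\qquad\text{as }M\to\infty.
\]
\end{lemm}
\begin{proof}
Let $\pi_M$ be a maximizer. The left side lies between $f(v)$ and $f(\pi_M)$. Moreover, $0\le M(h(w)-\pi_M^\top w)\le f(\pi_M)-f(v)$ is bounded, so $\pi_M\to v$.
\end{proof}

Apply the lemma to each term of \eqref{eq:G}, and to $h(Mw+\xi)$ with $f(\pi)=\pi^\top\xi$. Since $|h(Mw+\xi)-Mh(w)|\le L\|\xi\|$, dominated convergence gives
\begin{equation}\label{eq:limit}
\lim_{M\to\infty}\big(G_\lambda(Mw)-H_\Q(Mw)\big)=\frac1N\sum_{i\in[N]}\psi_i(v)-v^\top\big(\E_\Q[\tilde\xi]-\bar\zeta\big).
\end{equation}
This holds for any $\Xi$, $r$ and $p$ for which the $\psi_i$ are finite and continuous on $\Pi$.

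We prove Proposition \ref{p:dist} first. The function minimized in $\omega(\Pi)$ is the oscillation of $\|v\|^2-2a^\top v$ over $\V$. It is continuous in $a$, and it is coercive because $\inte\Pi\neq\emptyset$, so its minimum is attained. Given $\Q$, put $a=2\lambda(\E_\Q[\tilde\xi]-\bar\zeta)$. The limit in \eqref{eq:limit} is $(\|v-a\|^2-\|a\|^2)/(4\lambda)$. Exposed points are dense in $\V$, so $\osc(G_\lambda-H_\Q)\ge\omega(\Pi)/(4\lambda)$. Conversely, for any $a$,
\begin{equation}\label{eq:square}
v^\top(u+\zeta^i)+\frac{\|v\|^2}{4\lambda}=v^\top\Big(u+\zeta^i+\frac a{2\lambda}\Big)+\frac{\|v-a\|^2-\|a\|^2}{4\lambda}.
\end{equation}
Take suprema over $v\in\V$ and average over $i$. This places $G_\lambda(u)-H(u+a/(2\lambda))$ between the infimum and the supremum over $\V$ of the last term, which gives the matching upper bound.

Under \eqref{eq:sphere}, the last term of \eqref{eq:square} is $\beta/(4\lambda)$. With $t=1/(2\lambda)$ we get $G_\lambda(u)=H(u+ta)+\beta t/2$, and Proposition \ref{p:dual} gives \eqref{eq:shift}. In the capacity problem, substitute $x=x'+ta$. The objective becomes
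\[
c^\top x'+H(-x')+\frac{\kappa^2t}{2}+\frac{\epsilon^2}{2t}.
\]
Here $\kappa^2\ge\|c\|^2>0$ by \eqref{eq:sphere} and convexity. Minimizing separately over $x'$ and $t$ gives $t=\epsilon/\kappa$ and \eqref{eq:ray}. \qed

\section{Proof of Proposition \ref{p:equiv}}\label{app:equiv}
Translating the whole sample only translates the arguments of $H$ and $F_\epsilon$, and every sample can be translated into $\R^k_+$. So (ii) and (iv) mean the same for both supports, and we take $\Xi=\R^k$ in treating them. Proposition \ref{p:dist} gives (i)$\Leftrightarrow$(iii). Proposition \ref{p:shift} shows that (i) implies (ii) and (iv). Proposition \ref{p:convex}, proved independently below, gives (iv)$\Rightarrow$(i), since the gradients of $h$ are dense in $\V$. It remains to obtain a contradiction when (ii) holds and (i) fails.

\paragraph{Step 1: the sample.}
Let $n=k+2$. Choose $k+1$ affinely independent exposed points and one more exposed point off their sphere, and call them $v_1,\dots,v_n$. They have an affine dependence that their squared norms do not satisfy. Adding a small multiple of it to the uniform weights gives $\gamma_j>0$ with
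\[
\sum_j\gamma_j=1,\qquad\sum_j\gamma_jv_j=\bar v:=\frac1n\sum_jv_j,\qquad\sum_j\gamma_j\|v_j\|^2>\bar m:=\frac1n\sum_j\|v_j\|^2.
\]
Note that $\bar v\in\inte\Pi$. Fix an exposed point $v_0\ne0$. For $N>n$, put $\alpha=n/N$ and
\[
\sigma(m)=\big(\alpha m+(1-\alpha)\|v_0\|^2\big)^{1/2}=\|v_0\|+\alpha\,\frac{m-\|v_0\|^2}{2\|v_0\|}+O(\alpha^2).
\]
We can therefore fix $N$ so large that
\begin{equation}\label{eq:strict}
\sum_j\gamma_j\sigma(\|v_j\|^2)>\sigma(\bar m).
\end{equation}
Let $w_j$ expose $v_j$. For $M>0$, take $\zeta^i=Mw_i$ for $i\le n$ and $\zeta^i=M^3w_0$ for $i>n$. Take $\epsilon=1$ and write $F=F_1$, so that $H\le F\le H+L$. The gradient of $H$ at the origin is $\bar\pi_0=\alpha\bar v+(1-\alpha)v_0\in\inte\Pi$.

\paragraph{Step 2: one shift for all menus.}
We claim that for each $M$ there is $d\in\R^k$ with
\begin{equation}\label{eq:global}
H(d)-F(0)\le H(u+d)-F(u)\qquad\text{for all }u\in\R^k.
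\end{equation}
For a finite set $U\subseteq\R^k\setminus\{0\}$ and $\delta>0$, let $A(U,\delta)$ be the closed set of those $d$ that satisfy \eqref{eq:global} up to an error $\delta$ for all $u\in U$. Consider the menu in which item $0$ costs $-F(0)-\delta$ and each $u\in U$ costs $-F(u)$. Item $0$ is its only robust solution, so (ii) gives $A(U,\delta)\neq\emptyset$. Any finite intersection of these sets contains another of them. By compactness, it suffices to show that one of them is bounded.

The function $\Phi(d)=H(d)-\bar\pi_0^\top d$ is convex and $2L$-Lipschitz. Because $\bar\pi_0\in\inte\Pi$, there are $\eta,C>0$ with $\Phi(d)-\Phi(0)\ge\eta\|d\|-C$ for all $d$. Put $R=(3L+2)/\eta$, and let $U$ be a finite 1-net of the sphere $\{\|u\|=R\}$. For $d\in A(U,1)$ and $u\in U$,
\[
H(u+d)-H(d)\ge F(u)-F(0)-1\ge H(u)-H(0)-L-1\ge\bar\pi_0^\top u-L-1.
\]
Hence $\Phi(d+u)\ge\Phi(d)-3L-1$ whenever $\|u\|=R$. If $\|d\|\ge R$, take $u=-Rd/\|d\|$. Convexity gives
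\[
\Phi(d+u)\le\Phi(d)-\frac R{\|d\|}\big(\Phi(d)-\Phi(0)\big)\le\Phi(d)-3L-2+\frac{RC}{\|d\|}.
\]
Thus $\|d\|\le RC$, and the claim follows.

\paragraph{Step 3: eliminating the shift.}
For $j\in[n]$ and $i\in[N]$, let $\pi^{ij}$ maximize $\pi^\top(M^2w_j+\zeta^i)$ over $\Pi$. Put $\bar\pi_j=\frac1N\sum_i\pi^{ij}$ and $\rho_j=(\frac1N\sum_i\|\pi^{ij}\|^2)^{1/2}$. Insert these points in \eqref{eq:G} and use $\lambda+\rho_j^2/(4\lambda)\ge\rho_j$. Proposition \ref{p:dual} then gives
\[
F(M^2w_j-d)\ge H(M^2w_j)-\bar\pi_j^\top d+\rho_j.
\]
Now apply \eqref{eq:global} at $u=M^2w_j-d$, together with $H(d)\ge H(0)+\bar\pi_0^\top d$, to get
\begin{equation}\label{eq:rho}
\rho_j\le F(0)-H(0)+(\bar\pi_j-\bar\pi_0)^\top d.
\end{equation}

Let $M\to\infty$. Then $\pi^{ij}\to v_j$ for $i\le n$ and $\pi^{ij}\to v_0$ for $i>n$. Hence $\rho_j\to\sigma(\|v_j\|^2)$ and $\bar\pi_j\to\alpha v_j+(1-\alpha)v_0$. The matrix with columns $(\bar\pi_j;1)$ therefore converges to a matrix of full row rank that maps $\gamma$ to $(\bar\pi_0;1)$. So for large $M$ there are positive weights $\gamma^M\to\gamma$ that sum to one and satisfy $\sum_j\gamma^M_j\bar\pi_j=\bar\pi_0$. Averaging \eqref{eq:rho} with these weights removes $d$:
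\[
\sum_j\gamma^M_j\rho_j\le F(0)-H(0)\le\lambda+G_\lambda(0)-H(0)\qquad\text{for every }\lambda>0.
\]
By Lemma \ref{l:limit}, the right side tends to $\lambda+\sigma(\bar m)^2/(4\lambda)$. Choosing $\lambda=\sigma(\bar m)/2$ contradicts \eqref{eq:strict}. \qed

\section{Proof of Proposition \ref{p:convex}}\label{app:convex}
Let $\varphi=\|\cdot\|_*^s$ and let $\mathcal G$ be the set of gradients of $h$. By \cite[Theorems 23.4, 25.5 and 25.6]{rock}, $h(u)=\sup_{\pi\in\mathcal G}\{\pi^\top u-h^*(\pi)\}$, and every point of $\inte\dom h^*$ is a subgradient of $h$ and lies in the closed convex hull of $\mathcal G$. Since $h$ is convex and not constant, $G_0=\infty$. For $\lambda=t^{1-r}/r$ we have $\sup_\xi\{\pi^\top\xi-\lambda\|\xi\|^r\}=t\varphi(\pi)/s$. Thus, for $\epsilon>0$,
\begin{equation}\label{eq:J}
J(\epsilon)=\inf_{x,\ t>0}\ c^\top x+\frac{\epsilon^rt^{1-r}}r+\frac1N\sum_{i\in[N]}\sup_\pi\Big\{\pi^\top(\zeta^i-x)-h^*(\pi)+\frac ts\varphi(\pi)\Big\},
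\end{equation}
where $\pi$ may range over either $\dom h^*$ or $\mathcal G$. For $\kappa>0$, Young's inequality gives
\begin{equation}\label{eq:young}
\frac{\epsilon^rt^{1-r}}r+\frac{t\kappa^s}s\ge\kappa\epsilon,\qquad\text{with equality exactly at }t=\epsilon\kappa^{1-s}.
\end{equation}

Suppose that \eqref{eq:grad} holds. By convexity, $g^\top\pi+\beta\ge\varphi(\pi)$ on a neighborhood of $c$. An affine function that is nonnegative near $c$ and not identically zero is positive at $c$, so $\kappa>0$. With $x=x'+tg/s$, the objective in \eqref{eq:J} becomes $c^\top x'+H(-x')+\epsilon^rt^{1-r}/r+t\kappa^s/s$. The part in $x'$ is the SAA objective, which is coercive because $c\in\inte\dom h^*$. Both formulas now follow from \eqref{eq:young}.

Conversely, suppose that $J$ is finite and affine for every sample. For $\pi\in\dom h^*$, let $\hat\varphi(\pi)$ be the supremum of $\E_\mu[\varphi]$ over finitely supported distributions $\mu$ on $\dom h^*$ with mean $\pi$. This function is concave and at least $\varphi$. Put $\kappa=\hat\varphi(c)^{1/s}$, which is positive because $c$ is an interior point. If $\mu$ has mean $c$, bounding each supremum in \eqref{eq:J} below by its $\mu$-average cancels $x$ and gives
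\[
J(\epsilon)\ge c^\top\bar\zeta-\E_\mu[h^*]+\epsilon\,(\E_\mu[\varphi])^{1/s}.
\]
Letting $\epsilon\to\infty$ shows that the slope of $J$ is at least $\kappa$ for every sample. In particular, $\hat\varphi$ is finite at the interior point $c$. It is therefore finite on $\dom h^*$ and has a supergradient at $c$. This yields $g$ and $\beta$ with
\[
g^\top c+\beta=\kappa^s,\qquad\Delta(\pi):=g^\top\pi+\beta-\varphi(\pi)\ge0\quad\text{on }\dom h^*.
\]

Let $v=\nabla h(w)$. We show that $\Delta(v)=0$. Choose $N$ so large that $c'=(Nc-v)/(N-1)\in\inte\dom h^*$, and choose $w'$ with $c'\in\partial h(w')$. For the sample $w,w',\dots,w'$ of size $N$ we have $c\in\partial H(0)$, so $J(0)=H(0)$. Take $\epsilon=1$, $t=\kappa^{1-s}$ and $x=tg/s$ in \eqref{eq:J}. Then
\[
H(0)+\kappa\le J(1)\le\kappa+\frac1N\sum_{i\in[N]}\sup_{\pi\in\dom h^*}\Big\{\pi^\top\zeta^i-h^*(\pi)-\frac ts\Delta(\pi)\Big\}.
\]
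The $i$th supremum is at most $h(\zeta^i)$, so it must equal $h(\zeta^i)$. For $i=1$ this gives a sequence $\pi_m$ with $\Delta(\pi_m)\to0$ and $\delta_m:=h(w)+h^*(\pi_m)-\pi_m^\top w\to0$. Since $\pi_m^\top(u-w)\le h(u)-h(w)+\delta_m$ for all $u$, the sequence is bounded and its limit points belong to $\partial h(w)=\{v\}$. Hence $\Delta(v)=0$. \qed

\section{Proof of Propositions \ref{p:cover} and \ref{p:edge}}\label{app:cover}
We begin with Proposition \ref{p:cover}.

(i) Since $W\ge0$, lowering a coordinate of a point of $\Pi$ to zero keeps it in $\Pi$. So $0$ and the points $\ell_j\one_{\{j\}}$ belong to $\Pi$, and they are vertices because $\Pi\subseteq[0,\ell]$. They are affinely independent, and the only sphere through them is $\sum_j\pi_j(\ell_j-\pi_j)=0$. Each term is nonnegative on $\Pi$. Hence a vertex lies on this sphere exactly when all terms vanish.

(ii) Here $\ell=\one$, so by (i) $\Pi$ is inscribed exactly when it is integral. For a 0--1 matrix $W$ with no zero row, $\{\pi\ge0:W^\top\pi\le\one\}$ is integral exactly when $W^\top$ is perfect in the stated sense \cite{lovasz,chvatal}.

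(iii) A vertex outside $\prod_j\{0,\ell_j\}$ certifies a negative answer. For hardness, we use the theorem of Ding, Feng and Zang \cite{ding}: for 0--1 matrices $B$ with two ones per column, deciding whether $P=\{z\ge0:Bz\ge\one\}$ is integral is coNP-complete. We may assume that $B$ has no zero row.

Let $P_1=\{z\in P:z\le\one\}$. All vertices of $P$ lie in $P_1$, so $P$ is integral if $P_1$ is. Conversely, if $P$ is integral, each $z\in P_1$ dominates the mean of a random 0--1 point of $P$. Raising each coordinate of that point to one with a suitable probability makes the mean equal to $z$, so $P_1$ is integral. Now
\[
\one-P_1=\{\pi:0\le\pi\le\one,\ B\pi\le B\one-\one\}.
\]
Delete the rows with right-hand side zero and the coordinates that they force to zero. If no coordinate remains, $P_1$ is a single integral point. Otherwise we obtain the dual region of a covering recourse with a 0--1 matrix and positive integer costs. It contains all unit vectors, so Assumption \ref{a:1} holds and $\ell=\one$. By (i), it is inscribed exactly when $P$ is integral.

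We turn to Proposition \ref{p:edge}. All vertices of $\Pi$ have coordinates in $\{0,\frac12,1\}$ \cite{nemhauser}, so $\frac12\one^\top v\le\|v\|^2\le\one^\top v$ on $\V$. With $t=1/(2\lambda)$, \eqref{eq:G} gives
\[
H\big(u+\tfrac t4\one\big)\le G_\lambda(u)\le H\big(u+\tfrac t2\one\big).
\]
By Proposition \ref{p:dual}, the right inequality gives $F_\epsilon\le S_\epsilon$. The left one, with $t$ replaced by $2t$, gives $S_\epsilon\le F_{\sqrt2\epsilon}$.

Under the Unique Games Conjecture, for each $\eta>0$ it is NP-hard to distinguish $k$-node graphs having a stable set of size at least $(\frac12-\eta)k$ from those having none larger than $\eta k$ \cite{khot}. Let the columns of $W$ be the incidence vectors of the edges and the unit vectors. Take $N=1$ and $\zeta^1=u=0$, so that $F_\epsilon(0)=\epsilon L$. In the first case $L^2\ge(\frac12-\eta)k$. In the second case $L^2\le(\frac14+\eta)k$, because the coordinates of a vertex that equal one form a stable set. A number in $[L,\theta L]$ separates the cases once $\theta^2(\frac14+\eta)<\frac12-\eta$. \qed

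\section{Proof of Proposition \ref{p:net}}\label{app:net}
The set $\Pi$ is the product of the dual regions of the components, and a product is inscribed exactly when its factors are. For sufficiency, consider one component and rescale so that $\ell=\one$. In case (i), total unimodularity shows that all vertices are 0--1 vectors. In case (ii), let $\mu\in(0,1)$ be the positive cost. Up to relabeling, the vertices are $(0,0)$, $(0,\mu)$, $(1-\mu,1)$ and $(1,1)$. They lie on a circle with center $(1-\mu/2,\mu/2)$.

For necessity, let $\Pi$ be inscribed and put $z=2a$. Since $0$ is a vertex, the function $f(\pi)=z^\top\pi-\|\pi\|^2$ vanishes on $\V$, and it is nonnegative on $\Pi$ by concavity. Since $\inte\Pi\ne\emptyset$, we have $\ell>0$ and the free arcs contain no directed cycle.

Call a node set \emph{closed} if no free arc enters it. Call it \emph{connected} if it is nonempty and connected by the free arcs inside it, ignoring directions. Its \emph{pieces} are its maximal connected subsets. For a closed connected set $S$, let $\alpha(S)>0$ be the least of the prices $\ell_j$, $j\in S$, and the costs of the arcs entering $S$. Consider the face of $\Pi$ on which $\pi$ vanishes outside $S$ and all free arcs inside $S$ are tight. It is the segment from $0$ to $\alpha(S)\one_S$. Hence $\alpha(S)\one_S$ is a vertex, and
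\begin{equation}\label{eq:closed}
z(S)=\alpha(S)\,|S|.
\end{equation}

\paragraph{Step 1: prices are constant on components.}
For $\theta\ge0$, the set $S_\theta=\{j:\ell_j>\theta\}$ is closed because $\ell\in\Pi$. Its pieces are closed too. By \eqref{eq:closed}, each piece $S$ has $z(S)\le\ell(S)$, with equality only if $\ell_j=\alpha(S)$ for all $j\in S$. Since $\ell$ is a vertex,
\[
0=\|\ell\|^2-z^\top\ell=\int_0^\infty\big(\ell(S_\theta)-z(S_\theta)\big)\,d\theta.
\]
The integrand is nonnegative, and $S_\theta=[k]$ for all small $\theta$. So on each piece $K$ of $[k]$, all prices equal $\alpha(K)$. An arc $(i,j)$ entering $K$ would cost at least $\ell_j$ and would be redundant. The pieces of $[k]$ are therefore the components of the network.

We may now treat one component and rescale. Thus $[k]$ is connected, $\ell=\one$ and $z([k])=k$. The map $\pi\mapsto\one-\pi$ sends $\Pi$ to the dual region of the network with all arcs reversed, and it replaces $z$ by $2\one-z$. Suppose that some arc has positive cost. We must show that $k=2$.

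\paragraph{Step 2: no coordinate of $z$ equals one.}
Let $(i,j)$ have the least positive cost $\mu$. As this arc is not redundant, $\mu<1$ and there is no free directed path from $i$ to $j$. For a node $m$, let $U_m$ consist of $m$ and all nodes with a free directed path to $m$. This set is closed and connected.

Let $D$ be the piece of $[k]\setminus U_j$ that contains $i$, and put $S=[k]\setminus D$. No free arc leaves $D$, so $S$ is closed. Every other piece of $[k]\setminus U_j$ is joined to $U_j$ by a free arc, so $S$ is connected. The arc $(i,j)$ enters $S$, so $\alpha(S)=\mu$.

Let $m\in S$. Then $U_m\subseteq S$ and $\alpha(U_m)\ge\mu$. The vertices $v=\mu\one_S$ and $v'=\alpha(U_m)\one_{U_m}$ have componentwise minimum $v\wedge v'=\mu\one_{U_m}$. Both this point and the componentwise maximum $v\vee v'$ lie in $\Pi$. Since $f$ is a sum of functions of single coordinates,
\[
f(v\wedge v')+f(v\vee v')=f(v)+f(v')=0.
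\]
Both terms on the left are nonnegative, so $f(v\wedge v')=0$, that is, $z(U_m)=\mu|U_m|$. The free arcs are acyclic, so induction on $|U_m|$ gives $z_m=\mu$ for all $m\in S$.

In the reversed network, $D$ is closed and connected, and an arc of cost $\mu$ enters it. The same argument gives $2-z_m=\mu$ for all $m\in D$. Hence $z_m\ne1$ for every node $m$.

\paragraph{Step 3: a removable node.}
We claim that the digraph of free arcs has a source or sink $m$ such that $[k]\setminus\{m\}$ is connected. Form an auxiliary graph on the sources and sinks by joining each source to every sink it can reach. For any node, the sources that reach it and the sinks that it reaches lie in one auxiliary component. This component is the same for both ends of a free arc, so the auxiliary graph is connected.

Let $m$ be a leaf of one of its spanning trees. After reversing the network if necessary, $m$ is a source. A directed path that starts elsewhere avoids $m$. So the remaining sources and sinks stay connected when $m$ is deleted, and every remaining node still reaches a sink. This proves the claim.

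The set $\{m\}$ is closed, so $z_m=\alpha(\{m\})$ by \eqref{eq:closed}. In the reversed network, $[k]\setminus\{m\}$ is closed and connected. The arcs entering it are the reversals of the arcs entering $m$, so it has the same value of $\alpha$. Applying \eqref{eq:closed} there gives
\[
2(k-1)-(k-z_m)=z_m(k-1),\qquad\text{that is,}\qquad(k-2)(1-z_m)=0.
\]
By Step 2, $k=2$. The two nodes are joined by a free arc, and the nonredundant arc of positive cost must be its reverse. \qed

\section{Proof of Proposition \ref{p:box}}\label{app:box}
Since $p=r$, the supremum defining $\psi_i$ separates by coordinates. Since $\pi\ge0$, lowering a coordinate of $\xi$ below that of $\zeta^i$ never helps. Hence
\begin{equation}\label{eq:psi}
\psi_i(\pi)=\sum_{j\in[k]}\int_0^{\overline\xi_j-\zeta^i_j}\big(\pi_j-r\lambda\tau^{r-1}\big)_+\,d\tau.
\end{equation}
If (ii) holds, there are $d^i$ and $\beta_i$ with $\psi_i(v)=v^\top d^i+\beta_i$ on $\V$. Then \eqref{eq:G} gives
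\[
G_\lambda(u)=\frac1N\sum_{i\in[N]}\big(h(u+\zeta^i+d^i)+\beta_i\big),
\]
which proves (i) and the final assertion.

Suppose that (i) holds. Let $\mathcal A$ be the space of restrictions of affine functions to $\V$. It is finite-dimensional, and therefore closed under pointwise limits. Fix $j$ and take the single sample point $\overline\xi-\rho\one_{\{j\}}$, where $0<\rho<\overline\xi_j-\underline\xi_j$. By \eqref{eq:limit} and the density of the exposed points, the function
\[
v\mapsto\int_0^\rho\big(v_j-r\lambda\tau^{r-1}\big)_+\,d\tau
\]
belongs to $\mathcal A$ for all such $\rho$ and all $\lambda>0$. Differentiating in $\rho$ and varying $\lambda$ shows that $(v_j-\theta)_+$ belongs to $\mathcal A$ for every $\theta>0$. The difference of its two one-sided derivatives in $\theta$ is the indicator of $\{v_j=\theta\}$, which therefore belongs to $\mathcal A$ as well. The nonzero indicators are linearly independent, so $v_j$ takes finitely many values on $\V$. Together with the constants, these indicators span all functions of $v_j$, which proves (ii). \qed

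\end{document}
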